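# Undecidability of LP with infinite block convolution matrices in two or more dimensions

Claude

*Autonomous unpublished manuscript*

We study finitely many linear inequalities with rational coefficients, imposed at every point of $\mathbb Z^d$ or $\mathbb N^d$ on an unknown array of real vectors. There are no boundary conditions and no integrality constraints. Feasibility on $\mathbb N$ was recently proved decidable. We show that it is undecidable for $d=2$, and that neither the feasible nor the infeasible instances are recursively enumerable. The threshold in terms of growth is sharp: in the plane, the existence of a solution of sublinear growth can be decided in polynomial time, while the existence of a solution of linear growth is $\Sigma^0_2$-complete. For $d\ge3$ and unrestricted growth, we prove that feasibility is $\Sigma^1_1$-complete. The same lower bounds on feasibility hold for smooth solutions of systems of linear partial differential inequalities with constant coefficients.

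*Key words:* Linear programming, convolution, circulant matrices, undecidability, domino problem, differential inequalities.

## 1. Introduction

Adler and Beling [1] proved in 1992 that linear programs (LPs) with a circulant coefficient matrix can be solved in strongly polynomial time. Their motivation came from imaging, where an unknown signal is constrained through its convolution with a known kernel. Strongly polynomial algorithms have now been announced for all finite LPs (see [20] and the work of OpenAI cited there).

A circulant matrix, however, is a periodic version of a convolution on an unbounded grid, and the kernel describes the unbounded problem just as well. That problem has the form

$$\text{(P)}\qquad \sum_{f\in F}A_f\,x(z+f)\ \ge\ b\quad\text{for all } z\in D,$$

where $D$ is $\mathbb Z^d$ or $\mathbb N^d$, the set $F\subset\mathbb N^d$ is finite, the matrices $A_f$ and the vector $b$ are rational, and $x\colon D\to\mathbb R^k$ is unknown. The input is finite, so the two basic questions of linear programming make sense:

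(A) Is there an algorithm that decides whether (P) is feasible?

(B) Is there a duality theory for (P), in the weak sense that feasibility, or infeasibility, always has a finite certificate that an algorithm can check?

For $D=\mathbb N$, a solution of (P) is an infinite run of a linear constraint loop, and (A) is the termination problem for such loops over the reals [2]. Guilmant, Lefaucheux, Ouaknine and Worrell [10] solved the case of two unknowns. The general case was settled in December 2026. Karimov, Ouaknine and Worrell [12] proved it decidable, and [19] shows that nontermination is NP-complete over the reals, although undecidable over the integers. Images lead to the case $d\ge2$, which these results do not address.

The discrete analogue of (A) in the plane is the domino problem, which Berger [3] proved undecidable. His method is to force a nonperiodic pattern by local rules. Convexity appears to rule this out for (P). Any average of translates of a solution is again a solution, so every pattern can be blurred over an arbitrarily large region. In particular, a program with a bounded solution has a constant one. No distinguished point can be forced at which a computation might start.

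Other hardness results for linear systems rely on features that (P) lacks. These include integrality [15, 19], an initial state together with a nonconvex control set [8], and a feedback law defined by optimization [13]. On the positive side, the local-global principles of Einsiedler, Mouat and Tuncel [7] and Dong [6] concern polynomials with nonnegative coefficients, which are the finite Farkas certificates for (P). Such certificates do not characterize infeasibility. The system $x(z)\ge0$, $x(z+1)\le x(z)-1$ is infeasible, although all its finite subsystems are feasible.

In this paper we answer (A) and (B) negatively for every $d\ge2$. Our results hold on both $\mathbb Z^d$ and $\mathbb N^d$, and they use several unknowns per grid point.

- For $d=2$, feasibility is $\Sigma^0_2$-hard, even when $F$ and the dimensions of the matrices are fixed. The existence of a solution of linear growth is $\Sigma^0_2$-complete (Theorem 5.1). By contrast, the existence of a solution of sublinear growth is decided by one finite LP.
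- For $d\ge3$, feasibility with no restriction on growth is $\Sigma^1_1$-complete (Theorem 6.1). It is therefore strictly harder than the domino problem, and exactly as hard as Harel's recurring domino problem [11].

The main idea is to compute at a scale where blurring has no effect. A solution may blur a line of rational slope, but the blur is the same all along the line. In row $n$, two lines of different slopes are a distance proportional to $n$ apart, so the blur disappears when the row is rescaled by $1/n$. Between the lines, three nonnegative quadratic splines force a sequence of intervals, each half as long as the one before. Step $t$ of a computation is stored as an average over the $t$th interval. No single row need contain a correct computation, but a limit of rescaled rows must.

Several ingredients are classical. The accumulating intervals resemble the chattering found by Fuller [9] in optimal control, and our discretization uses standard identities for B-splines [5]. The simulation of counters by piecewise linear maps follows Siegelmann and Sontag [18]. The observation that heavy discounting makes prescribed dynamics optimal goes back to Boldrin and Montrucchio [4]. Our contribution is the passage from programs with boundary conditions to programs that are fully translation invariant.

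Section 2 contains definitions and the upper bounds. Section 3 constructs the sequence of intervals, and Section 4 uses it to eliminate boundary conditions. Sections 5 and 6 treat dimensions two and three. Section 7 discusses the limits of the results.

## 2. Linear programming with convolution matrices

**Definition.** We call (P) a *convolution program* of dimension $d$, and we call the components of $x$ its *unknowns*. A solution has *sublinear*, *linear* or *polynomial growth* if $\|x(z)\|$ is $o(\|z\|)$, is $O(1+\|z\|)$, or is bounded by a polynomial in $\|z\|$, respectively.

Here $\|\cdot\|$ is the maximum norm and $\mathbb N=\{0,1,\dots\}$. We write $y_+=\max(y,0)$, taken componentwise for vectors. Every solution on $\mathbb Z^d$ restricts to a solution on $\mathbb N^d$. Slack variables and the splitting of free variables put (P) in standard form, with convolution equations and nonnegative unknowns, without changing the growth class.

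The periodic solutions of (P) are the solutions of its block circulant versions. They fall under the following simple result.

**Proposition 2.1.** *Program* (P) *has a solution of sublinear growth if and only if the finite system $(\sum_fA_f)y\ge b$ is feasible.*

**Proof.** A solution $y$ of the finite system is a constant solution of (P). Conversely, let $x$ have sublinear growth, and let $y_N$ be its mean over $\{0,\dots,N-1\}^d$. The mean of $x(\cdot+f)$ over this box differs from $y_N$ by $O(1/N)\cdot o(N)=o(1)$. Hence $(\sum_fA_f)y_N\ge b-o(1)$. The right-hand sides for which the finite system is feasible form a polyhedral cone, which is closed. So this cone contains $b$. □

We use the standard notation of recursion theory [16]. A set is $\Sigma^0_2$ if it can be defined by a decidable predicate preceded by the integer quantifiers $\exists\forall$. It is $\Sigma^1_1$ if it can be defined by an arithmetical predicate preceded by an existential quantifier over integer sequences. Hardness refers to computable many-one reductions.

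**Proposition 2.2.** *Feasibility of* (P) *is in $\Sigma^1_1$. The existence of a solution of linear growth, or of polynomial growth, is in $\Sigma^0_2$.*

**Proof.** A real array can be encoded by a sequence of rational approximations, and (P) is an arithmetical condition on that sequence.

Now fix an integer $C$. The arrays with $\|x(z)\|\le C(1+\|z\|)^C$ form a compact set in the product topology. One of them solves (P) if and only if every finite subsystem of (P) is feasible under these bounds, and each such test is a finite LP. Quantifying over $C$ gives a $\Sigma^0_2$ definition. For linear growth, use the exponent $1$. □

We next fix some conventions for writing convolution programs. Points of the plane are written $(i,n)$, and $n$ is called the *row*. We put $\Delta x(i,n)=x(i+1,n)-x(i,n)$.

An unknown may be required to be invariant under a vector of $\mathbb N^d$. For example, for an integer $c\ge1$, the equation $G(i+c,n+1)=G(i,n)$ says that $G$ depends only on $i-cn$. This is true on $\mathbb N^2$ as well as on $\mathbb Z^2$, and in both cases $i-cn$ takes every integer value. We impose such equations tacitly by writing the unknown as $G(i-cn)$. Similarly, $M(n)$ denotes an unknown that depends only on $n$.

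**Definition.** A *left guard* is a nonnegative nondecreasing sequence $L$ with $\sum_{k<0}L(k)<\infty$. A *right guard* is a nonnegative nonincreasing sequence $R$ with $\sum_{k\ge0}R(k)<\infty$.

A convolution program can require an unknown to be a guard. The summability condition is equivalent to the existence of another sequence $\Lambda\ge0$ such that $\Lambda(k+1)-\Lambda(k)$ equals $L(k)$, or $-R(k)$, respectively. If the guard is bounded, then $\Lambda$ has linear growth. From now on, the letters $L$ and $R$ with subscripts denote unknowns that are constrained to be left and right guards.

## 3. A self-similar clock

For $t\in\mathbb N$, let

$$s_t=5-2^{2-t},\qquad I_t=[s_t,s_{t+1}).$$

Thus $I_0=[1,3)$ and $I_1=[3,4)$. Each interval is half as long as its predecessor, and together they partition $[1,5)$.

The *type* $\theta(t)$ of $I_t$ is given by the sequence $0,1,2,3,4,2,3,4,2,3,4,\dots$. Note that $\theta(t)\equiv t \pmod 3$. For $j,e\in\{0,1,2\}$, let

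$$J(j,e)=\{a\in\{0,\dots,4\}:\ a\ge e,\ a\equiv j+e \pmod 3\}.$$

Then $\theta(t)\in J(j,e)$ if and only if $t\ge e$ and $t-e\equiv j\pmod 3$. Given quantities $c_0,\dots,c_4$, we write $c[j,e]=\sum_{a\in J(j,e)}c_a$.

**Definition.** The *clock* is the following convolution program of dimension two, in which $0\le a\le4$ and $0\le j\le2$:

$$\begin{aligned}
&\text{(C1)}&& c_a\ge0,\qquad c_0+\dots+c_4\le M(n);\\
&\text{(C2)}&& \Delta^2g_j=c[j,0]-6c[j,1]+8c[j,2],\qquad 0\le g_j\le G(i-n);\\
&\text{(C3)}&& \Delta h_j=c[j,0]-2c[j,1],\qquad 0\le h_j\le L_1(i-n);\\
&\text{(C4)}&& M(n)-c_0\le R_1(i-n)+L_2(i-3n),\\
&&& M(n)-c_1\le R_2(i-3n)+L_3(i-4n).
\end{aligned}$$

We say that $c_a$, $h_j$ and $g_j$ have *order* $0$, $1$ and $2$, respectively.

The intended solution is described by functions of a real variable $s$, which stands for $i/n$. Let $c_a^*$ be the indicator function of the union of the intervals of type $a$. Let $g_j^*$ and $h_j^*$ be the functions that vanish for $s\le1$ and are obtained by integrating

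$$(g_j^*)''=c^*[j,0]-6c^*[j,1]+8c^*[j,2],\qquad (h_j^*)'=c^*[j,0]-2c^*[j,1].$$

**Proposition 3.1.** *The functions $g_j^*$ and $h_j^*$ are nonnegative and vanish outside $[s_j,5)$. If $t\equiv j\pmod 3$, then:*

(i) *$g_j^*$ and its derivative vanish at $s_t$ and at $s_{t+3}$.*

(ii) *$h_j^*$ rises from $0$ to $|I_t|$ on $I_t$, returns to $0$ on $I_{t+1}$, and vanishes on $I_{t+2}$.*

*Moreover, $g_j^*(s)\le4\min\{(s-1)_+^2,(s-1)_+\}$ and $h_j^*(s)\le\min\{(s-1)_+,2\}$.*

**Proof.** Both functions vanish up to $s_j$, and we argue by induction on $t\equiv j$. Let $I_t,I_{t+1},I_{t+2}$ have lengths $4\lambda,2\lambda,\lambda$. On these intervals $(g_j^*)''$ equals $1,-6,8$. At their four endpoints, $(g_j^*)'$ therefore takes the values $0,4\lambda,-8\lambda,0$, and $g_j^*$ takes the values $0,8\lambda^2,4\lambda^2,0$. The function first increases and then decreases, so it is nonnegative. The slopes of $h_j^*$ on the same intervals are $1,-2,0$, which gives (ii). The final bounds follow from $(g_j^*)''\le8$ and $\lambda\le\frac12$. □

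To pass from functions to rows, we use the following operators for each $n\ge1$:

$$S_2\phi(i)=n^2\phi\Big(\frac in\Big),\qquad S_1\phi(i)=n\int_0^1\phi\Big(\frac{i+y}n\Big)dy,\qquad S_0\phi(i)=\int_0^1\!\!\int_0^1\phi\Big(\frac{i+y+y'}n\Big)dy\,dy'.$$

They are linear, they preserve nonnegativity, and $S_01=1$. For locally Lipschitz $\phi$,

$$\Delta S_2\phi=S_1\phi',\qquad \Delta S_1\phi=S_0\phi'. \tag{1}$$

**Proposition 3.2.** *Let $M\colon\mathbb Z\to[0,\infty)$ be bounded. Then the clock has a solution on $\mathbb Z^2$ in which*

$$c_a=M(n)S_0c_a^*,\qquad h_j=M(n)S_1h_j^*,\qquad g_j=M(n)S_2g_j^*$$

*for $n\ge1$, and $c_a=h_j=g_j=0$ for $n<1$. If $\sup_{n\ge1}nM(n)$ is finite, this solution has linear growth.*

**Proof.** Constraint (C1), and the equations and lower bounds in (C2) and (C3), follow from (1) and Proposition 3.1.

Let $\mu=\sup M(n)$ and $\mu'=\sup_{n\ge1}nM(n)$. By Proposition 3.1, the upper bounds hold with

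$$G(k)=4\min\{\mu k_+^2,\ \mu'k_+\},\qquad L_1(k)=\min\{\mu(k+1)_+,\ 2\mu'\},$$

where the second entry of each minimum is omitted if $\mu'=\infty$.

Let $R_1$ and $R_2$ equal $\mu$ for $k<0$, and $0$ otherwise. Let $L_2$ and $L_3$ equal $\mu$ for $k\ge-2$, and $0$ otherwise. The first inequality of (C4) needs checking only when both of its guards vanish, that is, when $n\le i<3n-2$. Then $n>1$ and $[i/n,(i+2)/n]\subset I_0$, so $c_0=M(n)$. The second inequality is checked in the same way.

If $\mu'<\infty$, then $G$ has linear growth and all the guards are bounded. This gives the last statement. □

Conversely, suppose we are given any solution. For an unknown $\phi$ of order $e$ and a row $n\ge1$ with $M(n)>0$, define the *rescaled row*

$$\phi^{(n)}(s)=\frac{\phi(\lfloor ns\rfloor,n)}{M(n)\,n^e}.$$

We use weak* convergence in $L^\infty$, for which every bounded sequence has a convergent subsequence. Linear inequalities among rescaled rows pass to weak* limits, where they hold almost everywhere. Also, if $\Delta\phi=\psi$ and the order of $\psi$ is one less than that of $\phi$, then

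$$n\big(\phi^{(n)}(s+1/n)-\phi^{(n)}(s)\big)=\psi^{(n)}(s).$$

Integrating against a test function shows that the limits satisfy $\tilde\phi'=\tilde\psi$ in the sense of distributions. The same applies to second differences.

**Proposition 3.3.** *Consider any solution of the clock on $\mathbb N^2$ with $\liminf_{n\to\infty}nM(n)>0$. Then $c_a^{(n)}\to c_a^*$ weak\* on $(1,5)$, and $h_j^{(n)}\to h_j^*$ uniformly on $[1,5]$.*

**Proof.** We first establish compactness on $[0,6]$. Fix a large $n$ and suppress the row in the notation. By (C1), $0\le c_a^{(n)}\le1$.

Since $|\Delta^2g_j|\le8M$, we have

$$|g_j(i)-g_j(n)-(i-n)\Delta g_j(n)|\le100Mn^2\qquad(0\le i\le6n).$$

Take $i=0$ and $i=2n$, and use $g_j\ge0$ and $g_j(n)\le G(0)$. This gives

$$n|\Delta g_j(n)|\le G(0)+100Mn^2.$$

By hypothesis $Mn^2\to\infty$. Hence $g_j^{(n)}(1)\to0$, and $\Delta g_j=O(Mn)$ for $0\le i\le6n$.

Next, $|\Delta h_j|\le2M$. For fixed $s\in[0,1)$ we have $0\le h_j(\lfloor ns\rfloor)\le L_1(\lfloor ns\rfloor-n)\to0$. Since $Mn$ is bounded away from zero, $h_j^{(n)}(s)\to0$.

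Apply the Arzelà–Ascoli theorem to the piecewise linear interpolants. Every sequence of rows tending to infinity then has a subsequence along which $g_j^{(n)}$ and $h_j^{(n)}$ converge uniformly on $[0,6]$ and $c_a^{(n)}$ converges weak*. It suffices to identify the limits $\tilde g_j,\tilde h_j,\tilde c_a$.

They satisfy $\tilde c_a\ge0$, $\sum_a\tilde c_a\le1$ and $\tilde g_j\ge0$, together with the differential versions of the equations in (C2) and (C3). We have also shown that $\tilde g_j(1)=\tilde h_j(1)=0$. Since $\tilde g_j$ is nonnegative and continuously differentiable on $(0,6)$, it follows that $\tilde g_j'(1)=0$.

Fix $0<\eta<1$. Sum the first inequality of (C4) over $(1+\eta)n\le i\le(3-\eta)n$ and divide by $Mn$. The right-hand side tends to zero, because it is bounded by a constant times the tails of two convergent series. Hence $\tilde c_0=1$ almost everywhere on $I_0$. In the same way, $\tilde c_1=1$ almost everywhere on $I_1$. Thus $\tilde c=c^*$ on $[1,s_2)$.

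Now suppose that $\tilde c=c^*$ on $[1,s_t)$ for some $t\ge2$, and let $j\equiv t-2\pmod 3$. Then $\tilde g_j$ and $g_j^*$ have the same value and the same derivative at $s_t$. We have $(g_j^*)''=8$ on $I_t$, and $g_j^*(s_{t+1})=0$ by Proposition 3.1. Therefore

$$0\le\tilde g_j(s_{t+1})=\int_{I_t}(s_{t+1}-s)\big(\tilde g_j''(s)-8\big)\,ds.$$

The sets $J(j,0),J(j,1),J(j,2)$ are disjoint, and $J(j,2)=\{\theta(t)\}$. So $\tilde g_j''\le8$, with equality only where $\tilde c_{\theta(t)}=1$. The displayed inequality forces equality almost everywhere on $I_t$. Hence $\tilde c=c^*$ on $I_t$.

By induction, $\tilde c=c^*$ on $[1,5)$. Integration from $s=1$ then gives $\tilde h_j=h_j^*$ on $[1,5]$. □

## 4. Elimination of boundary conditions

We now use the clock to represent a bounded program that has a distinguished origin. Throughout this section $r$ is $1$ or $2$. For $t\in\mathbb N^r$, let $B(t)=\{\ell:t_\ell=0\}$. For an array $v$ on $\mathbb N^r$, let $v[t]=(v(t+f))_{f\in\{0,1,2\}^r}$ be its *window* at $t$.

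**Definition.** An *anchored program* of dimension $r$ consists of rational polytopes $Q_B\subset[0,1]^{3^rk}$, one for each $B\subset\{1,\dots,r\}$. A *solution* is an array $v\colon\mathbb N^r\to[0,1]^k$ with $v[t]\in Q_{B(t)}$ for every $t$. We write $v_1(t)$ for the first component of $v(t)$.

Let $\pi_\ell^-$ and $\pi_\ell^+$ extract from a window the entries with $f_\ell\in\{0,1\}$ and $f_\ell\in\{1,2\}$, respectively. Let $e_\ell$ be the $\ell$th unit vector. A family $(\omega(t))_{t\in\mathbb N^r}$ is the family of windows of an array if and only if

$$\pi_\ell^+\omega(t)=\pi_\ell^-\omega(t+e_\ell)\quad\text{for all }t\text{ and }\ell. \tag{2}$$

Suppose a polytope $Q$ is given by inequalities $H\omega\ge q$ that include $0\le\omega\le1$. We write $u\in mQ$ for the linear system $Hu\ge mq$ in the unknowns $u$ and $m$. For $m=1$ it says that $u\in Q$, and for $m=0$ it says that $u=0$.

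**Definition.** The *lift* of an anchored program is the following convolution program in the coordinates $(i_1,\dots,i_r,n)$. For each $\ell$ it contains a copy $c_a^\ell,g_j^\ell,h_j^\ell$ of the clock, depending only on $(i_\ell,n)$. The copies share the unknown $M(n)$. For each $a\in\{0,\dots,4\}^r$ there are a scalar $m_a$ and a vector $u_a$, both of order $0$. For each $\ell$ and $j$ there is a vector $\rho_j^\ell$ of order $1$. With $\Delta_\ell$ denoting the difference in $i_\ell$, the further constraints are

$$\begin{aligned}
&\text{(T1)}&& 0\le m_a\le c^\ell_{a_\ell}\ \text{ for all }\ell,\qquad m_a\ge\sum_\ell c^\ell_{a_\ell}-(r-1)M(n);\\
&\text{(T2)}&& u_a\in m_aQ_{B(a)};\\
&\text{(T3)}&& \Delta_\ell\rho_j^\ell=\sum_{a:\,a_\ell\in J(j,0)}\pi_\ell^+u_a-2\sum_{a:\,a_\ell\in J(j,1)}\pi_\ell^-u_a,\qquad 0\le\rho_j^\ell\le h_j^\ell.
\end{aligned}$$

The last bounds are componentwise. The *output* $u^\circ$ is the coordinate of $\sum_au_a$ that corresponds to the entry $v_1(t)$ of a window $v[t]$.

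For $t\in\mathbb N^r$, let $I_t=I_{t_1}\times\dots\times I_{t_r}$ and $\theta(t)=(\theta(t_1),\dots,\theta(t_r))$. Note that $B(\theta(t))=B(t)$. When $r=2$, rescaling and the operator $S_0$ act on both of the coordinates $i_1,i_2$.

**Proposition 4.1.** *Let $v$ solve the anchored program, and let $M\colon\mathbb Z\to[0,\infty)$ be bounded. Let $V$ be the function on $\mathbb R^r$ that equals $v_1(t)$ on $I_t$ and vanishes outside $[1,5)^r$. Then the lift has a solution on $\mathbb Z^{r+1}$, with the clocks of Proposition 3.2, in which $u^\circ=M(n)S_0V$ for $n\ge1$ and $u^\circ=0$ for $n<1$. If $\sup_{n\ge1}nM(n)$ is finite, this solution has linear growth.*

**Proof.** We first define functions on $\mathbb R^r$. On each box $I_t$ of type $a$, let $m_a^*=1$ and $u_a^*=v[t]$. Elsewhere let both vanish. For each $t$ with $t_\ell\equiv j\pmod 3$, define $\rho_j^{\ell*}$ on $I_t\cup I_{t+e_\ell}$ as the vector $\pi_\ell^+v[t]$ multiplied by $h_j^*$, evaluated at the $\ell$th coordinate. Elsewhere let $\rho_j^{\ell*}$ vanish.

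By Proposition 3.1(ii), $\rho_j^{\ell*}$ is Lipschitz in the $\ell$th coordinate. By (2), these functions satisfy (T1)–(T3) with $M=1$ and with derivatives in place of differences.

For $n\ge1$, apply $S_0$ to $m_a^*$ and $u_a^*$. To $\rho_j^{\ell*}$, apply $S_1$ in coordinate $\ell$ and $S_0$ in the other coordinate, if there is one. Multiply all the results by $M(n)$. Identity (1) and positivity give (T1)–(T3). For $n<1$, set these unknowns equal to zero.

The new unknowns are nonnegative and bounded by unknowns of the clocks. So the statement about growth follows from Proposition 3.2. □

**Proposition 4.2.** *Consider any solution of the lift on $\mathbb N^{r+1}$ with $\liminf nM(n)>0$. Then there are a solution $v$ of the anchored program and a sequence of rows $n\to\infty$ along which, for every $t$, the mean of $(u^\circ)^{(n)}$ over $I_t$ tends to $v_1(t)$.*

**Proof.** The rescaled rows of $m_a$, $u_a$ and $\rho_j^\ell$ are bounded on $(1,5)^r$, by (T1)–(T3) and Proposition 3.3. Choose a sequence of rows along which they have weak* limits $\tilde m_a$, $\tilde u_a$ and $\tilde\rho_j^\ell$.

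By Proposition 3.3 and (T1), on the box $I_t$ we have $\tilde m_{\theta(t)}=1$ and $\tilde m_a=0$ for all other $a$. By (T2), almost everywhere on this box $\tilde u_{\theta(t)}\in Q_{B(t)}$ and the other $\tilde u_a$ vanish. Let $\omega(t)$ be the mean of $\tilde u_{\theta(t)}$ over $I_t$. By convexity, $\omega(t)\in Q_{B(t)}$.

It remains to prove (2). Fix $t$ and $\ell$, and let $j\equiv t_\ell\pmod 3$. If $r=1$, let $\phi=\tilde\rho_j^\ell$. If $r=2$, let $\phi$ be the integral of $\tilde\rho_j^\ell$ over the side of $I_t$ in the other coordinate. By (T3), $\phi$ agrees almost everywhere with a Lipschitz function of the $\ell$th coordinate, and it lies between $0$ and a constant multiple of $h_j^*$. Hence that function vanishes at $s_{t_\ell}$ and at $s_{t_\ell+2}$. Integrating its derivative between these points gives

$$|I_t|\,\pi_\ell^+\omega(t)-2|I_{t+e_\ell}|\,\pi_\ell^-\omega(t+e_\ell)=0.$$

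Since $|I_t|=2|I_{t+e_\ell}|$, this is (2). So $\omega(t)=v[t]$ for a solution $v$, and the statement about $u^\circ$ follows from the definition of $\omega$. □

## 5. LP in the plane

Let FIN be the set of indices of finite recursively enumerable sets. It is $\Sigma^0_2$-complete [16]. We encode it first in a piecewise linear recurrence and then in an anchored program.

**Proposition 5.1.** *There are a rational $k\times k$ matrix $W$, a rational vector $\varphi$, and a computable map from indices $e$ to rational vectors $\xi_0$, with the following property. The sequence $\xi_{t+1}=(W\xi_t)_+$ stays in $[0,1]^k$, and $\inf_t\varphi^{\mathrm T}\xi_t>0$ if and only if $e\in\mathrm{FIN}$.*

**Proof.** By the universality of counter machines [14], there is a fixed counter machine that, on input $e$, runs forever and enumerates the $e$th recursively enumerable set. It increments a special counter once for each new element and never decrements that counter.

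Represent a configuration by the constant $1$, one bit for each instruction, and the number $y=2^{-N}$ for each counter with value $N$. The zero test is the bit $(2y-1)_+$. The product of a bit $\beta$ and a number $y\in[0,1]$ is $(\beta+y-1)_+$. The bits of the next instruction, and the bits $\beta^+,\beta^-$ that call for incrementing or decrementing a counter, are sums of products of bits and their complements. The new value of $y$ is $y-\frac12\beta^+y+\beta^-y$.

One step of the machine is therefore computed by a fixed circuit. Each gate returns the positive part of a rational linear form, and all gate values lie in $[0,1]$. Insert identity gates to arrange the circuit in layers, so that every layer carries the constant $1$ and the number $y$ of the special counter. Identify the output layer with the input layer, and let $W$ be the matrix of all the linear forms.

Let $\xi_0$ contain the initial configuration in the input layer and zeros elsewhere. The forms are homogeneous, so exactly one layer of $\xi_t$ is nonzero at each time. Let $\varphi$ add up the copies of the special number $y$ over all layers. Then $\varphi^{\mathrm T}\xi_t$ is bounded away from zero exactly when the special counter is bounded. □

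**Proposition 5.2.** *From $e$ one can compute an anchored program of dimension one that has a solution with $v_1(0)>0$ if and only if $e\in\mathrm{FIN}$. Its numbers of variables and inequalities do not depend on $e$.*

**Proof.** Choose a rational $\gamma\in(0,\frac12]$ with $\gamma\|W^{\mathrm T}y\|\le\frac14\|y\|$ for all $y$. Let $\mathbf 1$ be the vector of ones. The variables are $v(t)=(\delta_t,\sigma_t,p_t,y_t)$, where $\delta_t,\sigma_t\in[0,1]$ and $p_t,y_t\in[0,1]^k$. Write

$$\bar y_t=\tfrac12\mathbf 1+\gamma W^{\mathrm T}y_{t+1}-y_t.$$

For every $t$ we impose

$$p_{t+1}\ge Wp_t,\quad \bar y_t\ge0,\quad \sigma_t=\tfrac1{2k}\mathbf 1^{\mathrm T}p_{t+1}+\gamma\sigma_{t+1},\quad \delta_{t+1}=\delta_t\le\varphi^{\mathrm T}p_t.$$

At $t=0$ we also impose $p_0=\xi_0$ and $k\sigma_0=y_0^{\mathrm T}W\xi_0$. All these constraints are linear, since $\xi_0$ is part of the data.

For bounded sequences satisfying the equation for $\sigma_t$, telescoping gives

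$$\sum_{t\ge0}\gamma^t\Big(\bar y_t^{\mathrm T}p_{t+1}+y_t^{\mathrm T}(p_{t+1}-Wp_t)\Big)=k\sigma_0-y_0^{\mathrm T}Wp_0. \tag{3}$$

In a solution, the right-hand side of (3) is zero and all terms on the left are nonnegative, so all of them vanish. Moreover $y_t+\bar y_t\ge\frac14\mathbf 1$. Hence each component of $p_{t+1}$ equals either $0$ or the corresponding component of $Wp_t$. It is at least as large as both, so $p_{t+1}=(Wp_t)_+$. Thus $p_t=\xi_t$ for all $t$, and $\delta_0>0$ implies $e\in\mathrm{FIN}$.

Conversely, let $e\in\mathrm{FIN}$. Put $p_t=\xi_t$ and let $\delta_t$ be a sufficiently small positive constant. Let

$$\sigma_t=\frac1{2k}\sum_{t'\ge0}\gamma^{t'}\mathbf 1^{\mathrm T}\xi_{t+t'+1},$$

which lies in $[0,1]$. Let $E_t$ be the diagonal $0$–$1$ matrix that selects the positive components of $\xi_{t+1}$. The map

$$(y_t)_t\longmapsto\Big(E_t\big(\tfrac12\mathbf 1+\gamma W^{\mathrm T}y_{t+1}\big)\Big)_t$$

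sends sequences in $[0,1]^k$ to sequences in $[0,1]^k$ and is a contraction in the supremum norm. At its fixed point, $\bar y_t\ge0$ and every term on the left of (3) vanishes. So the remaining condition at $t=0$ holds as well. □

**Proposition 5.3.** *From an anchored program of dimension one, we can compute a convolution program of dimension two such that:*

(i) *If the anchored program has a solution with $v_1(0)>0$, then the convolution program has a solution of linear growth on $\mathbb Z^2$.*

(ii) *If the convolution program has any solution on $\mathbb N^2$, then the anchored program has a solution with $v_1(0)>0$.*

**Proof.** Add to the lift an unknown $w$, a constant unknown $\kappa$, and the constraints

$$\Delta w=u^\circ,\qquad w\le L_4(i-n),\qquad 1-w\le R_3(i-3n)+R_4(n),\qquad h_0\le\kappa. \tag{4}$$

(i) Let $\delta=v_1(0)$. Apply Proposition 4.1 with $M(n)=1/(\delta n)$ for $n\ge1$ and $M(n)=0$ for $n<1$. Let $w^*(s)=\int_{-\infty}^sV$. Put $w=M(n)S_1w^*$ for $n\ge1$, and $w=0$ otherwise. Then $\Delta w=u^\circ$ by (1).

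The function $w^*$ lies in $[0,4]$, vanishes for $s\le1$, and is at least $2\delta$ for $s\ge3$. Hence $0\le w\le4/\delta$, with $w=0$ for $i<n$, and with $w\ge2$ for $i\ge3n$ and $n\ge1$. Also $h_0\le2/\delta$.

So (4) holds with $\kappa=2/\delta$ and the following guards: $L_4(k)=4/\delta$ for $k\ge0$, $R_3(k)=1$ for $k<0$, and $R_4(n)=1$ for $n<1$, each being zero otherwise. All unknowns have linear growth.

(ii) Fix $0<\eta<1$. By (4) and the decay of the guards,

$$\sum_{(1-\eta)n\le i<(3+\eta)n}u^\circ(i,n)=w(\lceil(3+\eta)n\rceil,n)-w(\lceil(1-\eta)n\rceil,n)\ge1-o(1). \tag{5}$$

By (C1), (T1) and (T2), $0\le u^\circ\le M(n)$. So (5) gives $\liminf nM(n)>0$, and Propositions 3.3 and 4.2 apply.

The first of these gives $h_0^{(n)}(3)\to2$. Since $h_0\le\kappa$, we conclude that $\kappa>0$ and $\limsup nM(n)\le\kappa/2$. Dividing (5) by $nM(n)$ now yields

$$\liminf_{n\to\infty}\int_1^3(u^\circ)^{(n)}(s)\,ds\ \ge\ \frac2\kappa-2\eta.$$

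As $\eta$ is arbitrary, the solution supplied by Proposition 4.2 has $v_1(0)\ge1/\kappa>0$. □

We can now state our first main result.

**Theorem 5.1.** *Let $D$ be $\mathbb Z^2$ or $\mathbb N^2$.*

(i) *Feasibility of* (P) *on $D$ is $\Sigma^0_2$-hard. In particular, neither the feasible nor the infeasible programs are recursively enumerable.*

(ii) *The existence of a solution of linear growth is $\Sigma^0_2$-complete, and so is the existence of a solution of polynomial growth.*

*These statements remain true for a suitable fixed $F$ and fixed dimensions of the matrices $A_f$.*

**Proof.** Apply Proposition 5.3 to the program of Proposition 5.2. If $e\in\mathrm{FIN}$, the result has a solution of linear growth on $\mathbb Z^2$. Otherwise it has no solution at all on $\mathbb N^2$. Only the numerical coefficients depend on $e$. This proves the lower bounds, and the upper bounds are in Proposition 2.2. □

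## 6. LP in three dimensions

A third dimension gives us two new tools. An anchored program of dimension two can store infinitely many real variables and relate them to one another. We can also require a sequence to converge to zero, without prescribing the rate.

**Definition.** A solution $v$ of an anchored program of dimension two is *fading* if $\sup_{t_2}v_1(t_1,t_2)\to0$ as $t_1\to\infty$.

**Proposition 6.1.** *It is $\Sigma^1_1$-hard to decide whether an anchored program of dimension two has a fading solution.*

**Proof.** By Kleene's normal form [16], every $\Sigma^1_1$ set reduces to the question of whether a decidable tree of finite integer sequences has an infinite path. Replace each node $(a_1,\dots,a_m)$ by the binary words $0^{a_1}1\cdots0^{a_m}1\,0^N$, $N\ge0$. The question becomes whether a decidable binary tree $T$ has a path containing infinitely many ones.

Identify a word with the integer whose binary expansion is $1$ followed by that word. The root is then $1$, and the children of $k$ are $2k$ and $2k+1$. Consider the following system in variables $\nu_k\in[0,1]$, $k\ge1$:

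$$\nu_1=1,\qquad \nu_k=\nu_{2k}+2\nu_{2k+1},\qquad \nu_k=0\ \text{ for }k\notin T. \tag{6}$$

We claim that the required path exists if and only if (6) has a solution with $\nu_k\to0$.

Given the path, assign the value $2^{-N}$ to each of its words that contains exactly $N$ ones, and assign $0$ to all words off the path. This solves (6) and tends to zero. Conversely, let $\nu$ solve (6) and tend to zero, and suppose $\nu_k>0$. If $\nu_{2^Nk+1}=0$ for all $N\ge1$, then $\nu_{2^Nk}=\nu_k$ for all $N$, which is impossible. So $k$ has a proper descendant with positive value whose word ends in $1$. This descendant and all its ancestors have positive values and therefore belong to $T$. Starting at the root and repeating this step gives the path.

It remains to express (6) by an anchored program. Take a Turing machine that starts on blank tape cells $1,2,\dots$, next to an end marker in cell $0$ that it never visits. For $k=1,2,\dots$ in turn, it does the following:

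1. It decides whether $k\in T$, and puts a mark Z on cell $k$ if $k\notin T$.
2. It puts marks A, B, C on cells $k$, $2k$, $2k+1$, respectively.
3. It erases these last three marks.

Let the point $(t_1,t_2)$ represent cell $t_1$ at time $t_2$. For each possible content $a$ of a cell, including its marks and the state of the head if present, take a variable $y_a\in[0,1]$. Require $\sum_ay_a=1$. Whenever three adjacent contents $a,a',a''$ give the middle cell the next content $\hat a$, impose

$$y_{\hat a}(t_1+1,t_2+1)\ge y_a(t_1,t_2)+y_{a'}(t_1+1,t_2)+y_{a''}(t_1+2,t_2)-2.$$

The boundary polytopes prescribe the end marker for $t_1=0$ and the initial tape for $t_2=0$. By induction on $t_2$, these constraints have exactly one solution, namely the $0$–$1$ record of the computation.

Add a variable $\nu$ that is independent of $t_2$, and make it the first component of $v$. Add variables $\alpha,\beta,\gamma$ that are independent of $t_1$ and satisfy $\alpha=\beta+2\gamma$. All four lie in $[0,1]$. Let $Y_{\mathrm A}$ be the sum of the $y_a$ over the contents that carry the mark A, and define $Y_{\mathrm B},Y_{\mathrm C},Y_{\mathrm Z}$ similarly. At every point impose

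$$|\alpha-\nu|\le1-Y_{\mathrm A},\quad|\beta-\nu|\le1-Y_{\mathrm B},\quad|\gamma-\nu|\le1-Y_{\mathrm C},\quad\nu\le1-Y_{\mathrm Z}.$$

In the window at the origin, impose $\nu(1,0)=1$.

These constraints imply (6) for $\nu_k=\nu(k,\cdot)$. Conversely, any solution of (6) extends to a solution of the anchored program: take $\nu_0=0$, and take $(\alpha,\beta,\gamma)=(\nu_k,\nu_{2k},\nu_{2k+1})$ throughout stage $k$ of the computation. A solution is fading exactly when $\nu_k\to0$. □

**Proposition 6.2.** *From an anchored program of dimension two, we can compute a convolution program of dimension three such that:*

(i) *If the anchored program has a fading solution, then the convolution program has a solution on $\mathbb Z^3$.*

(ii) *If the convolution program has a solution on $\mathbb N^3$, then the anchored program has a fading solution.*

**Proof.** Write the coordinates as $(i,m,n)$. Add to the lift the equation $M(n)=1$. Add unknowns $U(i,n)$, $\Phi(i,m,n)$ and $\Gamma(i,m)$, a right guard $R_5(m)$, and an unknown $R_6(i-5n,m)$ that is a right guard in its first argument for each $m$. Impose

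$$u^\circ\le U\le\Phi,\qquad \Delta_1^2\Phi\ge0,\qquad \Phi\le\Gamma(i,m),\qquad \Phi\le R_5(m)+R_6(i-5n,m). \tag{7}$$

(i) Apply Proposition 4.1 to a fading solution. Let $U^*$ equal $\sup_{t_2}v_1(t_1,t_2)$ on the interval $I_{t_1}$, and $0$ outside $[1,5)$. Then $U^*\le1$, and $U^*(s)\to0$ as $s\to5$. So for each integer $m$ there is a number $K(m)\ge0$ with

$$U^*(s)\le2^{-m}+K(m)(5-s)_+\quad\text{for all real }s.$$

For $n\ge1$, put

$$U=S_0U^*,\qquad \Phi=2^{-m}+K(m)(5-i/n)_+.$$

For $n<1$, put $U=\Phi=0$. Then $u^\circ\le U$ by positivity of $S_0$. Also $U\le\Phi$, because $U(i,n)$ is an average of values $U^*(s)$ with $s\ge i/n$. The function $\Phi$ is convex in $i$. The rest of (7) holds with

$$\Gamma(i,m)=2^{-m}+K(m)(5+|i|),\qquad R_5(m)=2^{-m},\qquad R_6(k,m)=K(m)(-k)_+.$$

(ii) Since $M=1$, Proposition 4.2 supplies a solution $v$. Fix $m\ge0$ and $s'>5$, and let $i'=\lceil s'n\rceil$. For $0\le i\le i'$, convexity and (7) give

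$$U(i,n)\le\Phi(i,m,n)\le\Big(1-\frac i{i'}\Big)\Gamma(0,m)+R_5(m)+R_6(i'-5n,m).$$

Here $\Gamma(0,m)\ge0$, and the last term tends to zero as $n\to\infty$. The unknown $U(i,n)$ bounds $u^\circ(i,m',n)$ for every $m'$. Taking means over $I_t$, passing to the limit in $n$, and then letting $s'$ decrease to $5$, we obtain

$$v_1(t_1,t_2)\le\Big(1-\frac{s_{t_1}}5\Big)\Gamma(0,m)+R_5(m).$$

Hence $\limsup_{t_1\to\infty}\sup_{t_2}v_1(t_1,t_2)\le R_5(m)$ for every $m$. Since $R_5(m)\to0$, the solution $v$ is fading. □

**Theorem 6.1.** *For every fixed $d\ge3$, feasibility of* (P) *on $\mathbb Z^d$, or on $\mathbb N^d$, with no restriction on growth, is $\Sigma^1_1$-complete.*

**Proof.** Propositions 6.1 and 6.2 give hardness for $d=3$. Adding coordinates that the constraints do not involve leaves feasibility unchanged. Membership in $\Sigma^1_1$ is part of Proposition 2.2. □

**Corollary 6.1.** *There is a feasible convolution program on $\mathbb Z^3$ that has no computable solution, and indeed no hyperarithmetical solution.*

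**Proof.** By a theorem of Kleene [17], an arithmetical predicate preceded by an existential quantifier over hyperarithmetical sequences defines a $\Pi^1_1$ set. If every feasible program had a hyperarithmetical solution, feasibility would therefore be in $\Pi^1_1$. No $\Sigma^1_1$-complete set is in $\Pi^1_1$. □

**Corollary 6.2.** *Consider finite systems $\sum_fA_f\,\partial^fx\ge b$ with constant rational coefficients. The existence of a solution $x\in C^\infty(\mathbb R^d,\mathbb R^k)$ is $\Sigma^0_2$-hard for $d=2$ and $\Sigma^1_1$-hard for $d\ge3$.*

**Proof.** In the programs above, replace each forward difference by the corresponding partial derivative. Replace each invariance under a lattice vector by the vanishing of the derivative in that direction.

Given a smooth solution, define rescaled rows as before, without rounding. A guard is now monotone with an integrable tail, so it still tends to zero on the relevant side. The proofs of Propositions 3.3, 4.2, 5.3(ii) and 6.2(ii) then apply, with integrals in place of sums and Taylor's formula in place of its discrete version.

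For the converse, use the solutions of Propositions 5.3(i) and 6.2(i) with real arguments. Replace $S_e\phi(i)$ by $n^e\phi(i/n)$ for real $n\ge1$, replace $K(m)$ by $K(\lceil m\rceil)$, and take each $\Lambda$ to be the tail integral of its guard. The same verifications show that these locally bounded functions satisfy the constraints in the sense of distributions. Since the coefficients are constant, convolution with a smooth, compactly supported probability density gives a smooth solution. □

## 7. Remarks

The mechanism behind Theorem 5.1 differs from that of the domino problem. A set of dominoes that cannot tile the plane already fails on a finite square. In the programs of Proposition 5.3, on the other hand, every finite subsystem is feasible. Indeed, the values that we assigned in the rows $n<1$ make no use of the array $v$, and they satisfy the constraints there for any $\delta>0$. Any finite subsystem can be translated into those rows.

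All periodic versions of these programs are infeasible, whether or not $e\in\mathrm{FIN}$. A periodic guard vanishes identically, so (4) would give $1\le w\le0$. Thus truncation always gives one answer and passage to a block circulant matrix always gives the other, while the answer for the infinite program cannot be computed.

Two questions remain open. First, we have not determined the exact complexity of feasibility in the plane when growth is unrestricted. It is $\Sigma^0_2$-hard and belongs to $\Sigma^1_1$, but our proof of $\Sigma^1_1$-hardness uses the third dimension both to store variables and to enforce convergence. Second, our kernels are matrix valued. We do not know whether feasibility is decidable when there is one scalar unknown per grid point, as in the circulant programs of [1].
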